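# Optimality of parallel-track surveys for kriging at high noise and under near independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of speed-limited agents measures a planar Gaussian random field along its trajectories, subject to white noise. We compare the lawnmower survey, made of equally spaced parallel tracks, with all surveys of the same duration. The criteria are the information gathered and the integrated simple kriging error.

Suppose the covariance is a Lipschitz, exponentially decaying mixture of isotropic Gaussians. We prove that, above a finite noise threshold, the lawnmower is optimal for both criteria on every convex polygon, up to a term proportional to the perimeter plus the number of agents. The threshold depends only on the covariance and the track spacing. In this regime the optimal values per unit area are thus determined exactly, and any equally good survey is locally close to parallel tracks outside a set whose area is of the order of the same term.

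For the exponential covariance and every positive noise level, we prove that the lawnmower asymptotically minimizes the information lost per unit area as the correlation vanishes. For the Gaussian covariance at low noise, we show that parallel tracks do not minimize the integrated error per unit area.

## I. Introduction

*Problem statement:* Vehicles that map an unknown field usually follow equally spaced parallel tracks. This pattern is also a standard baseline for path planners. We ask whether any other motion yields better kriging estimates. Competitors may turn, cross, change speed and stop, so the problem is infinite-dimensional and nonconvex. Moreover, kriging couples all measurements through the inverse of their covariance.

*Literature review:* Building on Johnson, Moore and Ylvisaker [2], Graham and Cortés [1] relate optimal static configurations to circumcenter and incenter Voronoi configurations in the limit of vanishing correlation. They propose the characterization of optimal trajectories as future work. In [3] they reduce a discrete-time version, in the same limit, to a generalized disk-covering problem. Work on informative path planning provides approximation algorithms [4]–[6]. We know of no earlier result that identifies the optimum over all trajectories for the criteria considered here.

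Parallel lines arise in several neighboring problems. Gröchenig et al. [7] optimize among parallel lines for sampling bandlimited fields. They also show that the problem over all paths is ill-posed without stability margins. Optimal rates for integration along curves are obtained in [8], and sharp length bounds for design curves on the torus in [9]. Stripes are asymptotically optimal for a compliance problem [10] and optimal for certain nonlocal perimeter energies [11]. These works do not treat the determinant or the integrated error of kriging.

Our splitting of the covariance is a radial form of one-dimensional interpolation constructions of Cohn and Kumar [12] and Carneiro, Littmann and Vaaler [13]. Reggiani [11] also lifts one-dimensional kernels to radial ones. The resulting two-point inequality is only a tool here, and we claim no novelty for it. Our treatment of the many-point terms follows the strategy of Theil [14]: establish rigidity away from defects, then cancel the first-order errors.

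*Statement of contributions:* Our main result is Theorem IV.4. It covers the Gaussian and exponential covariances, and the Matérn covariances of smoothness at least $1/2$, with any correlation range. Above a noise threshold, it shows that the lawnmower is optimal up to boundary terms for both criteria, and it describes the local shape of all equally good surveys. The threshold is independent of the region and of the number of agents. The main step, Proposition IV.3, controls every term in the expansion of the kriging criteria by the slack in the two-point term.

Theorem IV.5 treats the near-independence regime of [1], for the exponential covariance $e^{-k\|y\|}$ and the information criterion. Per unit area, the information lost by the lawnmower is minimal within a factor $1+O(1/k)$, uniformly in the noise level. Proposition V.1 shows that the noise hypothesis in Theorem IV.4 cannot be dropped.

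*Organization:* Sections II and III set up the problem. Section IV proves the optimality results, Section V gives the counterexample, and Section VI concludes. Appendix A proves Proposition IV.3.

## II. Preliminaries

We write $|S|$ for the area or length of a set, and $B(z,r)$ for an open disk. *Unit squares* are the half-open squares of the integer grid. The Fourier transform is $\hat f(\xi)=\int f(y)e^{-i\xi\cdot y}dy$, and $\omega=\|\xi\|$. The group $\mathbb L=\mathbb R\times\mathbb Z\subset\mathbb R^2$ carries arclength measure, and $\star$ denotes convolution on it. Unless stated otherwise, the positive constants $c,C$ depend only on the covariance and may change between occurrences.

### A. Covariance functions

Let $\mathcal G$ be the class of bounded functions
$$F(y)=\int_0^\infty \frac{e^{-\|y\|^2/4t}}{4\pi t}\,\alpha(dt),\qquad y\in\mathbb R^2, \tag{1}$$
where $\alpha\neq0$ is a finite positive measure on $(0,\infty)$. This class is closed under products and convolutions.

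We call $K\in\mathcal G$ *admissible* if it is Lipschitz and decays exponentially. Then $K*K$ is admissible too. By (1), the radial profile $g$ of $K$ satisfies $|g^{(j)}(r)|\le Cr^{-j}g(r/2)$ for $j=1,2$. Hence these derivatives decay exponentially on $[1/2,\infty)$.

### B. Surveys

Let $\mathcal D$ be a convex polygon, and let $\Omega$ be the disjoint union of $n$ time intervals $[0,L_i]$, one per agent. Times in different intervals are regarded as infinitely far apart. A *survey* is a map $p:\Omega\to\mathcal D$ that is 1-Lipschitz on each interval. Its *occupation measure* $\mu$ is the image of Lebesgue measure under $p$.

The *deficit* of an interval $I=[x,y]\subset\Omega$ is
$$\operatorname{def}(I)=|I|-\|p(y)-p(x)\|=\min_{\|e\|=1}\int_I(1-\dot p\cdot e).$$
It increases with $I$. Let $e_I$ denote a minimizing vector. For unit vectors $e,e'$,
$$\|\dot p-e\|^2\le2(1-\dot p\cdot e),\qquad 1-\dot p\cdot e'\le 2(1-\dot p\cdot e)+\|e-e'\|^2. \tag{2}$$

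**Lemma II.1** *Let $R\ge1$ and $1/4\le|I|\le R$. If every subinterval of $I$ of length $1/4$ has deficit at most $\epsilon$, then $\operatorname{def}(I)\le CR^3\epsilon$, with $C$ absolute.*

*Proof:* Cover $I$ by $O(R)$ such subintervals $J$, with consecutive ones overlapping in length at least $1/8$. By the first inequality in (2), consecutive vectors $e_J$ differ by $O(\sqrt\epsilon)$. So all are within $CR\sqrt\epsilon$ of a single $e'$. Integrate the second inequality over each $J$ and sum. ■

### C. Simple kriging along trajectories

Let $Z$ be a Gaussian field with known mean and covariance $K(y-y')$. The agents observe $dY(x)=Z(p(x))\,dx+\tau\,dW(x)$, with independent standard Brownian noises and $\tau>0$. Put $\beta=\tau^{-2}$.

Let $\Sigma$ be the operator on $L^2(\Omega)$ with kernel $K(p(x)-p(y))$, and let $c_s(x)=K(s-p(x))$. The simple kriging error at $s$ is
$$\sigma^2(s)=K(0)-\langle c_s,(\Sigma+\tau^2)^{-1}c_s\rangle .$$

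In the reproducing kernel Hilbert space of $K$, put $K_s=K(\cdot-s)$ and $\mathsf T_\mu=\int K_y\otimes K_y\,d\mu(y)$. Then
$$\sigma^2(s)=\langle K_s,(I+\beta\mathsf T_\mu)^{-1}K_s\rangle,\qquad \det(I+\beta\Sigma)=\det(I+\beta\mathsf T_\mu). \tag{3}$$
These expressions make sense for every finite measure $\mu$. By standard operator inequalities [15], $\sigma^2(s)$ is decreasing and convex in $\mu$, and the log-determinant is increasing and concave.

## III. Problem statement

We choose units so that the speed limit is one and $|\Omega|=|\mathcal D|$. The available time then suffices for parallel tracks at spacing one. This is no restriction, since the range of $K$ is arbitrary. We set
$$b=|\partial\mathcal D|+n .$$

The goal is to maximize the *information* $\mathcal I$ or to minimize the *integrated error* $\mathcal E$:
$$\mathcal I(p)=\log\det(I+\beta\Sigma),\qquad \mathcal E(p)=\int_{\mathcal D}\sigma^2(s)\,ds .$$
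The first is twice the mutual information between the field and the data. It is the continuous-time form of the determinant criterion of [2]. We also use
$$\mathcal R(p)=\int_{\mathbb R^2}\big(K(0)-\sigma^2(s)\big)\,ds\ \ge\ K(0)|\mathcal D|-\mathcal E(p). \tag{4}$$

To define the *lawnmower* $p_{\rm lm}$, translate $\mathbb L$ so that $|\mathbb L\cap\mathcal D|\ge|\mathcal D|$, which is possible by averaging. By convexity, $|\mathbb L\cap\mathcal D|\le|\mathcal D|+|\partial\mathcal D|$. Join consecutive chords at alternate ends, using segments of total length at most $|\partial\mathcal D|$. Keep the initial part of this path of length $|\mathcal D|$, and cut it into pieces of lengths $L_i$.

Let $S_j(\xi)=\sum_{l\in\mathbb Z}\hat K(\xi_1,\xi_2+2\pi l)^j$. The values per unit area of the infinite pattern $\mathbb L$ are
$$i_*=\frac1{4\pi^2}\int_{\mathbb R\times[-\pi,\pi]}\log(1+\beta S_1),\qquad \sigma_*^2=K(0)-\frac1{4\pi^2}\int_{\mathbb R\times[-\pi,\pi]}\frac{S_2}{\tau^2+S_1}.$$

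We treat $\mathcal F=\mathcal I$ and $\mathcal F=\mathcal R$ together, with the following notation.

- For $\mathcal I$, put $w_m=1/m$, $K_1=K$ and $f_*=i_*$.
- For $\mathcal R$, put $w_m=1$, $K_1=K*K$ and $f_*=K(0)-\sigma_*^2$.

Define, with $m$ factors in each expression,
$$T_m(\mu)=w_m\int K_1(y_1-y_2)K(y_2-y_3)\cdots K(y_m-y_1)\,d\mu^{\otimes m},\qquad t_m=w_m(K_1\star K\star\dots\star K)(0).$$
Regard $T_m$ as a multilinear form in $m$ measures. If $m-1$ of them give each unit square mass at most $A$, then $T_m$ is at most $C^mA^{m-1}$ times the mass of the remaining one. If $\mu$ obeys this local bound and $\beta\le c/A$, the Neumann series gives
$$\mathcal F(\mu)=\sum_{m\ge1}(-1)^{m-1}\beta^mT_m(\mu). \tag{5}$$
Likewise, Fourier inversion on $\mathbb L$ gives $f_*=\sum_{m\ge1}(-1)^{m-1}\beta^mt_m$ for $\beta\le c$.

**Lemma III.1 (Performance of the lawnmower)** *Let $K$ be admissible. For every $\tau>0$,*
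$$\mathcal I(p_{\rm lm})\ge i_*(|\mathcal D|-|\partial\mathcal D|).$$
*For $\tau$ large enough in terms of $K$, we also have $\mathcal E(p_{\rm lm})\le\sigma_*^2|\mathcal D|+Cb$.*

*Proof:* Let $\Gamma\subset\mathbb L$ be the part of the chords that is traversed. Then $|\mathcal D|-|\partial\mathcal D|\le|\Gamma|\le|\mathcal D|$. By monotonicity we may discard the other measurements.

The operator $\Sigma$ is now the compression to $\Gamma$ of the convolution operator $\Sigma_{\mathbb L}$ on $\mathbb L$. Jensen's inequality in an eigenbasis of $\Sigma$ gives
$$\mathcal I\ge\operatorname{tr}\big(1_\Gamma\log(I+\beta\Sigma_{\mathbb L})1_\Gamma\big)=i_*|\Gamma|.$$

A cycle that starts in $\Gamma$ and leaves it has a step from $\Gamma$ to $\mathbb L\setminus\Gamma$. Therefore
$$0\le t_m|\Gamma|-T_m\le C^m\int_\Gamma\int_{\mathbb L\setminus\Gamma}e^{-c\|y-y'\|}\le C^mb .$$
By (5), $\mathcal R\ge(K(0)-\sigma_*^2)|\mathcal D|-Cb$. The complement of $\mathcal D$ contributes at most $Cb$ to $\mathcal R$, because $K(0)-\sigma^2(s)\le\beta\int_\Gamma K(s-y)^2dy$. ■

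## IV. Optimal network trajectories for spatial prediction

Section IV-A develops a two-point inequality. Section IV-B proves optimality at high noise, and Section IV-C treats near independence.

### A. A splitting of the covariance

Let $u_r(y)=\pi^{-1}(r^2-\|y\|^2)^{-1/2}$ on $B(0,r)$, and zero elsewhere. Its integral along any line meeting $B(0,r)$ is one. Hence $\hat u_r=2\sin(r\omega)/\omega$.

Let $\Theta$ be a sum of independent exponential variables, two with each rate $4\pi^2j^2$, $j\ge1$. The product formula for $\sinh$ gives
$$\mathbb E\,e^{-\lambda^2\Theta}=\Big(\frac{\lambda/2}{\sinh(\lambda/2)}\Big)^2. \tag{6}$$

**Lemma IV.1** *Every $F\in\mathcal G$ is a sum $h+\phi$ of continuous radial functions with the following properties.*

1. *$h=\int_0^1V(r)u_r\,dr$, where $V>0$ on $(0,1)$ and $c_0:=\int_0^1V<\infty$.*
2. *$\hat\phi=\hat u_{1/2}^{\,2}D$, where, for some $c_F>0$,*
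$$D(\omega)=\mathbb E\int_{t\ge\Theta}e^{-(t-\Theta)\omega^2}\alpha(dt)\ge \frac{c_F}{1+\omega^2}.$$
3. *$\int_{\mathbb L}F=c_0+\hat\phi(0)$.*

*Proof:* We have $\int_0^1\cosh(\lambda(1-r))\sin(\omega r)\,dr=\omega(\cosh\lambda-\cos\omega)/(\lambda^2+\omega^2)$. It follows that
$$\frac1{\lambda^2+\omega^2}=\frac12\int_0^1\Big(\frac{\sinh(\lambda(1-r)/2)}{\sinh(\lambda/2)}\Big)^2\hat u_r\,dr+\hat u_{1/2}^{\,2}\,\frac{\mathbb E\,e^{-\lambda^2\Theta}}{\lambda^2+\omega^2}. \tag{7}$$

Start a Brownian motion with generator $\partial^2$ at $r/2$. Let $\psi_r(t)$ be the density of its exit time from $(0,1/2)$ on the event that it exits at $0$. This density is positive and jointly continuous. Its Laplace transform at $\lambda^2$ is the ratio of hyperbolic sines in (7), and it is at most the unrestricted first-passage density to $0$; see [16]. Hence $V_t(r)=\frac12(\psi_r*\psi_r)(t)$ satisfies
$$0<V_t(r)\le\frac{r\,e^{-r^2/4t}}{4\sqrt\pi\,t^{3/2}}. \tag{8}$$

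Invert the Laplace transform in (7). All terms are continuous in $t$, so for every $t>0$,
$$e^{-t\omega^2}=\int_0^1V_t(r)\hat u_r\,dr+\hat u_{1/2}^{\,2}\,\mathbb E\big[e^{-(t-\Theta)\omega^2};\ \Theta\le t\big].$$
Integrating against $\alpha$ gives the two formulas, with $V=\int V_t\,\alpha(dt)$ extended by zero for $r\ge1$.

The bound (8) shows that $c_0<\infty$. We can also write
$$h(y)=\frac1\pi\int_0^\infty \frac{V(\varrho)}{\varrho}\,dz,\qquad \varrho^2=\|y\|^2+z^2.$$
By (8), the integrand is dominated by a function of $z$ with integral $\pi F(0)$. So $h$ is continuous.

The variable $\Theta$ is an exponential variable plus an independent variable that is arbitrarily small with positive probability. Its density is therefore bounded below on compact subsets of $(0,\infty)$. This gives the lower bound on $D$.

Finally, $\int_{\mathbb L}h=c_0$. The continuous periodic function $a\mapsto\int_{\mathbb L+(0,a)}\phi$ has Fourier coefficients $\hat\phi(0,2\pi l)$, which vanish for $l\ne0$. It thus equals $\hat\phi(0)$. ■

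**Lemma IV.2** *If $[x-\pi/2,x+\pi/2]\subset\Omega$, then*
$$(h*\mu)(p(x))\ge c_0+c_F'\,d(x),\qquad d(x):=\operatorname{def}([x,x+1/2]),$$
*where $c_F'>0$ depends only on $F$.*

*Proof:* Fix $r<1$. Put $\varrho(s)=\|p(x+s)-p(x)\|$ and $U=\int_0^{\pi/2}u_r(p(x+s)-p(x))\,ds$.

If $\varrho<r$ throughout, then $U\ge1/(2r)>1/2$. Otherwise, let $s_*\ge r$ be the first time at which $\varrho=r$. The chain rule gives
$$U\ge\frac12+\frac1\pi\int_0^{s_*}\frac{1-\dot\varrho}{\sqrt{r^2-\varrho^2}}\,ds,$$
and the integrand is nonnegative. So $U\ge1/2$ in both cases. For $1/2<r<3/4$, both cases give $U\ge1/2+d(x)/3$, since $d(x)\le1/2$.

The past of $x$ likewise contributes at least $1/2$. Integrate against $V(r)\,dr$. ■

### B. Parallel tracks are optimal at high noise

Let $K$ be admissible. Apply Lemma IV.1 to $F=w_2K_1K$, so that $T_2(\mu)=\iint F(y-y')\,d\mu\,d\mu$ and $t_2=c_0+\hat\phi(0)$. Let $c_1>0$ be the value of $F$ at distance $\sqrt2$, and fix $A\ge1$ with
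$$c_1A\ge1+25c_0+2\hat\phi(0). \tag{9}$$

Call a unit square *heavy* if its $\mu$-mass exceeds $A$. Let $M$ be the total mass of the heavy squares, and let $\mu'$ be $\mu$ with these squares removed.

Let $\Omega'$ be the set of times $x$ such that $[x-\pi/2,x+\pi/2]\subset\Omega$ and $p(x)$ is at distance greater than one from all heavy squares. Considering the $5\times5$ block around each heavy square gives $|\Omega\setminus\Omega'|\le\pi n+25M$.

Define the *total defect*
$$\Delta=b+M+\int_{\Omega'}d(x)\,dx+\Phi,\qquad \Phi=\frac1{4\pi^2}\int\hat\phi\,\big|\hat\mu'-\hat 1_{\mathcal D}\big|^2 .$$

**Proposition IV.3 (Stability of the many-point terms)** *For every survey and every $m\ge3$,*
$$\big|T_m(\mu')-t_m|\mathcal D|\big|\le C^m\Delta .$$

The proof is in Appendix A. Small displacements of the tracks enter $\Delta$ quadratically, so the proposition expresses a cancellation of their first-order effects.

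**Theorem IV.4 (Optimal surveys at high noise)** *Let $K$ be admissible. There are $\tau_0$ and $C$, depending only on $K$, such that the following holds for all $\tau\ge\tau_0$, all convex polygons $\mathcal D$, and all durations with $\sum_iL_i=|\mathcal D|$.*

*(i) Every survey satisfies*
$$\mathcal I(p)\le i_*|\mathcal D|+C\tau^{-4}b,\qquad \mathcal E(p)\ge\sigma_*^2|\mathcal D|-C\tau^{-4}b .$$
*The lawnmower attains both bounds within $Cb$. In particular, at fixed $\tau$, the optimal values per unit area converge to $i_*$ and $\sigma_*^2$ as $b/|\mathcal D|\to0$.*

*(ii) Suppose $p$ is at least as good as $p_{\rm lm}$ for one of the two criteria, and let $R,\epsilon>0$. Then every $z\in\mathcal D$, outside a set of area at most $C_{K,\tau,R,\epsilon}\,b$, admits a congruent copy $\mathbb L_z$ of $\mathbb L$ with the following property. Every track point in $B(z,R)$ is within $\epsilon$ of $\mathbb L_z$, and every point of $\mathbb L_z\cap B(z,R)$ is within $\epsilon$ of a track.*

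*Proof:* The series (5) may diverge for $\mu$, so we first remove the concentrations of mass. Write $\mu=\mu'+\nu'+\nu$, where $\nu'$ is $\mu$ restricted to the heavy squares and scaled to have mass $A$ on each. Put $\tilde\mu=\mu'+\nu'$. By concavity,
$$\mathcal F(\mu)\le\mathcal F(\tilde\mu)+\frac{d}{ds}\Big|_{s=0^+}\mathcal F(\tilde\mu+s\nu).$$

For $\beta\le c$, we can expand the right-hand side using (5).

- The coefficient of $\beta$ is $t_1|\mathcal D|$.
- The coefficient of $-\beta^2$ is at least $T_2(\mu')+c_1AM$. Indeed, $F\ge0$, and $F\ge c_1$ for pairs in one square.
- For $m\ge3$, the coefficient of $(-1)^{m-1}\beta^m$ differs from $T_m(\mu')$ by at most $C^mM$, by the multilinear bound.

With Proposition IV.3, this yields
$$\mathcal F(\mu)\le f_*|\mathcal D|-\beta^2\big(T_2(\mu')+c_1AM-t_2|\mathcal D|\big)+C\beta^3\Delta. \tag{10}$$

Since $h\ge0$ is supported in the closed unit disk, Lemma IV.2 gives
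$$\int h*\mu'\,d\mu'\ge c_0(|\mathcal D|-\pi n-25M)+c\int_{\Omega'}d(x)\,dx .$$
Inside $\mathcal D$, the difference $\phi*1_{\mathcal D}-\hat\phi(0)$ decays exponentially with the distance to $\partial\mathcal D$. Hence
$$\int\phi*\mu'\,d\mu'=\Phi+2\int\phi*1_{\mathcal D}\,d\mu'-\int_{\mathcal D}\phi*1_{\mathcal D}\ \ge\ \Phi+\hat\phi(0)(|\mathcal D|-2M)-Cb .$$

Adding these inequalities and using (9), we see that the parenthesis in (10) is at least $c\Delta-Cb$. For $\beta$ small enough in terms of $K$, we conclude that
$$\mathcal F(\mu)+c\beta^2\Delta\le f_*|\mathcal D|+C\beta^2b. \tag{11}$$
Together with (4) and Lemma III.1, this proves (i).

Under the hypothesis of (ii), the same three statements give $\Delta\le C\tau^4b$. Apply Lemma A.1 with an integer radius at least $R+10$. By (15) and Markov's inequality, it provides a chart of accuracy $\epsilon/2$ outside a set of the claimed area. ■

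### C. Parallel tracks are asymptotically optimal under near independence

Following [1], we raise the exponential covariance to the power $k$, so that $K(y)=e^{-k\|y\|}$. Put $k'=(k^2+2k\beta)^{1/2}$. An isolated straight track gathers information at the rate
$$i_\infty=\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac{2k\beta}{k^2+\eta^2}\Big)d\eta=k'-k .$$
Thus $i_\infty|\mathcal D|-\mathcal I(p)$ measures, up to endpoint terms, the information lost by confining the survey to $\mathcal D$.

**Theorem IV.5 (Optimal surveys under near independence)** *There are absolute constants $k_0,C$ such that, for $K(y)=e^{-k\|y\|}$ with $k\ge k_0$ and for every $\tau>0$, every survey satisfies*
$$i_\infty|\mathcal D|-\mathcal I(p)\ge\Big(1-\frac Ck\Big)(i_\infty-i_*)|\mathcal D|-C_{k,\tau}\,b .$$
*For the lawnmower, the left-hand side is at most $(i_\infty-i_*)|\mathcal D|+i_*b$.*

*Proof:* The last assertion follows from Lemma III.1. In this proof $c,C$ are absolute and $L=|\mathcal D|$. Since $\mathcal I\le\beta L$, we may assume $b\le e^{-k}L$. Define
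$$\gamma=\frac1{\tau^2+2/k}\le\frac k2,\qquad J=\sum_{j\ne0}\int_{\mathbb R}K(t,j)^2dt,\qquad f(y)=y-\log(1+y).$$
We have $ck^{-1/2}e^{-2k}\le J\le Ce^{-2k}$. Also $f(y)\ge y^2/(2+2|y|)$ for $y>-1$, and $f(y)\le y^2/(2-2|y|)$ for $|y|<1$.

*Step 1: the loss of parallel tracks.* Let $S_0=2k/(k^2+\xi_1^2)$ and $X_*=(S_1-S_0)/(\tau^2+S_0)$. Since $X_*$ has mean zero in $\xi_2$,
$$i_\infty-i_*=\frac1{4\pi^2}\int_{\mathbb R\times[-\pi,\pi]} f(X_*).$$
Moreover, $|X_*|\le\gamma(1+\xi_1^2/k^2)|S_1-S_0|$.

The function $(1+\xi_1^2/k^2)(S_1-S_0)$ is the Fourier transform on $\mathbb L$ of the function that vanishes for $j=0$ and otherwise equals
$$(1-k^{-2}\partial_t^2)K(t,j)=\frac{j^2}{r^2}\Big(1+\frac1{kr}\Big)K(t,j),\qquad r=\|(t,j)\|.$$
This lies between $0$ and $(1+1/k)K$. Hence $|X_*|\le Cke^{-k}$, and Plancherel's theorem gives
$$0<i_\infty-i_*\le\tfrac12\gamma^2J\,(1+C/k). \tag{12}$$

*Step 2: an operator inequality.* Let $\Sigma_0$ have kernel $e^{-k|x-y|}$ on $\Omega$. On each interval, it is the inverse of $(k^2-\partial^2)/(2k)$ with Robin conditions $u'=ku$ on the left and $u'=-ku$ on the right. Its classical Fredholm determinant is
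$$\det(I+\beta\Sigma_0)=\prod_ie^{-kL_i}\Big(\cosh k'L_i+\frac{k^2+k'^2}{2kk'}\sinh k'L_i\Big)\le e^{i_\infty L+C_{k,\tau}n}.$$

The speed limit implies that $E=\Sigma-\Sigma_0$ has a nonnegative kernel. Its trace is zero. Put $N=(\Sigma_0+\tau^2)^{-1}$ and $X=N^{1/2}EN^{1/2}>-I$. Then
$$\mathcal I(p)=\log\det(I+\beta\Sigma_0)+\operatorname{tr}X-\operatorname{tr}f(X).$$
We have $N=\beta I-\beta^2G_0$, where $G_0$ is the Green operator of $(k'^2-\partial^2)/(2k)$ with the same boundary conditions. The kernel of $G_0$ is nonnegative, so $\operatorname{tr}X\le0$.

Since $\|\Sigma_0\|\le2/k$, the operator $Q=\gamma^{1/2}N^{-1/2}$ is a contraction, and $\gamma E=QXQ$. By the min-max principle, the ordered positive and negative eigenvalues of $\gamma E$ are no larger in modulus than those of $X$. Therefore
$$i_\infty L-\mathcal I(p)\ge\Lambda-C_{k,\tau}n,\qquad\Lambda:=\operatorname{tr}f(\gamma E).$$
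By (12), it suffices to prove $\Lambda\ge\frac12\gamma^2JL(1-1/k)$. We may assume $\Lambda\le\gamma^2JL$.

*Step 3: discarding crowded times.* The function $f$ is convex and nonnegative. So $\Lambda$ is at least the sum of the corresponding traces for the compressions of $\gamma E$ to any disjoint subsets of $\Omega$.

Tile the plane with squares of side $1/k$. Suppose the times spent in one square have measure $m>20/k$. Their indicator has Rayleigh quotient at least $e^{-\sqrt2}m-2/k\ge m/8$ for $E$. That square therefore contributes at least $f(\gamma m/8)\ge c\gamma^2m/k$. Removing all such times leaves a set $\Omega_1$ with $|\Omega\setminus\Omega_1|\le CkJL$.

Summing over squares gives $\int_{\Omega_1}E(x,y)^{1/2}dy\le C/k$ for every $x$. By Schur's test, the compression of $\gamma E$ to $\Omega_1$ has norm at most $C$. Hence $\iint_{\Omega_1^2}E^2\le CJL$.

Let $\Omega_2$ consist of the $x\in\Omega_1$ with $\int_{\Omega_1}E(x,y)^2dy\le e^{-k}$. Then $|\Omega\setminus\Omega_2|\le Ce^{-k}L$. For $x\in\Omega_2$, Hölder's inequality gives $\int_{\Omega_1}E(x,y)\,dy\le Ce^{-k/3}$. Applying Schur's test again,
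$$\Lambda\ge\tfrac12\gamma^2\big(1-Cke^{-k/3}\big)\iint_{\Omega_2^2}E^2. \tag{13}$$

*Step 4: straightness.* For $|x-y|\le1/2$, we have $E(x,y)\ge e^{-k/2}\operatorname{def}([x,y])$. Step 3 and the Cauchy–Schwarz inequality give
$$\iint_{|x-y|\le1/2}\operatorname{def}([x,y])\le Ce^{-k/2}L.$$
Away from the ends of $\Omega$, the deficit of an interval of length $1/4$ is at most its average over extensions by up to $1/8$ on each side. Lemma II.1 thus yields
$$\iint_{|x-y|\le2}\operatorname{def}([x,y])\le Ce^{-k/2}L+Cn\le Ce^{-k/2}L. \tag{14}$$

*Step 5: interaction between tracks.* Apply Lemma IV.1 to $F=K^2$. Here
$$\alpha(dt)=8\sqrt\pi\,k\,t^{1/2}e^{-4k^2t}dt\le Ck\,e^{-(4k^2-1)t}dt.$$
By (6), $\hat\phi\le Ck^3e^{-2k}(1+\omega^2)^{-2}$. So the supremum and the Lipschitz constant of $\phi$ are at most $Ck^3e^{-2k}$. In addition, $\phi\le K^2$, with equality outside the unit disk. Part 3 of the lemma reads $\hat\phi(0)=J+\int\phi(t,0)\,dt$.

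Use positive definiteness of $\phi$ as in the proof of Theorem IV.4. The times in $\Omega_2$ give mass at most $Ck$ to each unit square, so
$$\iint_{\Omega_2^2}\phi(p(x)-p(y))\ge\hat\phi(0)L-Ck^4e^{-3k}L .$$
By (14), the pairs with $|x-y|\le2$ contribute at most $L\int\phi(t,0)\,dt+Ck^3e^{-5k/2}L$.

On the remaining pairs in $\Omega_2^2$, the integral of $K(p(x)-p(y))^2$ is therefore at least $JL(1-Ck^4e^{-k/2})$. The integral of $e^{-2k|x-y|}$ over these pairs is at most $e^{-4k}L$. The triangle inequality in $L^2$ gives
$$\iint_{\Omega_2^2}E^2\ge JL(1-Ck^4e^{-k/2}).$$
Now (13) completes the proof. ■

## V. A counterexample at low noise

For smooth fields and accurate sensors, short detours can be very informative. This is related to the ill-posedness found in [7].

**Proposition V.1** *Let $K$ be Gaussian. There is $\tau_1>0$ such that, for $\tau\le\tau_1$, every square $\mathcal D$ of even integer side has a one-agent survey with $\mathcal E(p)\le\frac12\sigma_*^2|\mathcal D|$.*

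*Proof:* For all $\tau$, we have $\sigma_*^2\ge(4\pi^2)^{-1}\int(S_1-S_2/S_1)$, and this constant is positive because $S_2<S_1^2$.

Consider a loop that runs out and back along segments from the origin, with lengths $2^{-j-1}$, $j\ge1$, on distinct lines. It has length one. Functions in the Hilbert space of $K$ are real-analytic. If one of them vanishes on the loop, then so does each homogeneous part of its Taylor series, and the function is zero.

Thus $\mathsf T_\mu$ is injective for this loop. By (3), $\sigma^2(s)\downarrow0$ for every $s$ as $\tau\downarrow0$. Hence $\int_{[-1,1]^2}\sigma^2\to0$.

Tile $\mathcal D$ by $2\times2$ blocks. Visit their centers in turn and run the loop at each. This takes at most three of the four time units available per block, and the agent waits for the remainder. Monotonicity of $\sigma^2$ gives the claim. ■

## VI. Conclusions

For admissible covariances and noise above a threshold, parallel tracks attain the best information and kriging error per unit area in large convex regions. For the exponential covariance, they asymptotically minimize the information loss under near independence, at every positive noise level.

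We have not computed the threshold, and the results do not cover the maximum prediction error. It remains open whether, for the exponential covariance, parallel tracks are exactly optimal per unit area at all ranges and noise levels.

## Appendix A. Stability of the many-point terms

We use the notation of Section IV-B. We first show that the tracks are nearly parallel wherever the defect is small. We then use their Voronoi cells to show that first-order changes in spacing cancel on average.

Let $\chi$ be a smooth radial probability density supported in $B(0,0.05)$, with $\chi(0)>0$, and put $\kappa=u_{1/2}*\chi$. Then $\int\kappa=1$. Let $\bar\kappa(a)$ be the integral of $\kappa$ along a line at distance $a$ from the origin. The function $\bar\kappa$ is nonincreasing and vanishes for $a\ge0.55$. It satisfies $\bar\kappa(1/2)=1/2$ and $\bar\kappa'(1/2)<0$.

By Lemma IV.1, $(1+\omega^2)^2\hat\kappa^2\le C\hat\phi$. Therefore $\|\kappa*(\mu'-1_{\mathcal D})\|_{H^2}^2\le C\Phi$.

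Call a unit square *marked* if it is heavy, meets $\partial\mathcal D$, or contains an endpoint of a trajectory. Define
$$\epsilon_Q=1_{\{Q\text{ marked}\}}+\sup_Q|\kappa*(\mu'-1_{\mathcal D})|^2+\int_{\Omega'\cap p^{-1}(Q)}d(x)\,dx .$$
The Sobolev inequality on each square gives $\sum_Q\epsilon_Q\le C\Delta$.

For an integer $R\ge10$, let $\epsilon_R(z)$ be the sum of $\epsilon_Q$ over the squares meeting $B(z,100R)$. Put $\delta_R(z)=C_1R^4\epsilon_R(z)^{1/2}$, where $C_1$ is chosen in the next lemma. Then
$$\int_{\mathcal D}\delta_R^2\,dz+\int\delta_R^2\,d\mu'\le CR^{10}\Delta. \tag{15}$$
A point $z\in\mathcal D$ is *$R$-regular* if $\delta_R(z)\le1/(100R)$.

**Lemma A.1 (Local charts)** *Let $C_1$ be large enough, let $z$ be $R$-regular, and put $\delta=\delta_R(z)$. There are Cartesian coordinates with origin within distance one of $z$, and disjoint time intervals indexed by the integers $|j|\le R$, with the following properties. Each interval is parametrized isometrically by $t\in[-R,R]$, possibly backwards, and on it*
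$$p=\big(t+\zeta_j(t),\ j+v_j(t)\big),\qquad|\zeta_j|\le\delta^2,\quad|v_j|\le\delta,\quad\int\dot v_j^{\,2}\le\delta^2 .$$
*These arcs account for all times spent in $B(0,R-1)$. If $z=p(x)$, we may take $z$ as the origin and $x$ as the parameter $0$ of arc $0$, run forwards.*

*Proof:* Put $\epsilon=\epsilon_R(z)<1$. No marked square meets $B(z,100R)$. So in $B(z,90R)$ we have $\mu=\mu'$ and $|\kappa*\mu-1|\le\sqrt\epsilon$, and all times spent there belong to $\Omega'$.

*Approximation by lines.* Choose a maximal $30R$-separated set of times $x_i$ with $p(x_i)\in B(z,5R)$. If $z=p(x)$, include $x$.

An interval of length $1/4$ lies in $[x',x'+1/2]$ for a set of $x'$ of measure $1/4$. Hence each such subinterval of $[x_i-30R,x_i+30R]$ has deficit at most $4\epsilon$. By Lemma II.1, the whole interval has deficit at most $CR^3\epsilon$. By (2), there is a unit vector $e_i$ with
$$\|p(x_i+t)-p(x_i)-te_i\|\le CR^2\sqrt\epsilon\qquad(|t|\le30R).$$

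Consequently the disjoint intervals $(x_i-15R,x_i+15R)$ contain all times spent in $B(z,5R)$. There are at most $CR$ of them, by the local mass bound. Let $\ell_i$ be the line $p(x_i)+\mathbb Re_i$. Replacing each arc by its line in $\kappa*\mu$ gives
$$\Big|\sum_i\bar\kappa(\operatorname{dist}(y,\ell_i))-1\Big|\le\eta:=CR^3\sqrt\epsilon\qquad\text{on }B(z,5R-1). \tag{16}$$
By taking $C_1$ large, we make $R\eta$ as small as needed.

*Separation.* Take points on two lines with different indices, both in $B(z,5R-1)$. Applying (16) at their midpoint shows that their distance is at least $1-C\eta>0.99$. Since $0.55\sqrt3<0.99$, at most two lines pass within $0.55$ of any point of $B(z,4R)$.

*Spacing.* By (16), some line passes within $0.55$ of $z$. Call it $\ell_0$, choosing the line of $x$ when $z=p(x)$. Take it as the first axis, with origin at its point nearest to $z$.

Suppose a nearly horizontal line $\ell_j$ has been found near height $j$, where $0\le j<R$. Consider the parallel segment at distance $1/2$ above it, over $|y_1|\le2R$. On this segment, $\ell_j$ contributes exactly $1/2$ to (16). So exactly one other line passes within $0.55$ of each of its points, and does so at distance $1/2+O(\eta)$.

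By connectedness, this is the same line along the whole segment. By separation, it lies above the segment. Call it $\ell_{j+1}$. Its height exceeds that of $\ell_j$ by $1+O(\eta)$, and the angle between them is $O(\eta/R)$.

Repeat the construction downwards. For $|j|\le R$, the line $\ell_j$ then has height $j+O(R\eta)$ and slope $O(\eta)$. By separation, no other line meets $B(0,R)$.

Orient each corresponding arc along the first axis, and put $t=0$ at a time when its first coordinate $p_1$ vanishes. By (2), $\int_{-R}^R(1-\dot p_1)\le CR\eta^2$. This gives the bounds on $\zeta_j$ and on $\int\dot v_j^{\,2}$, because $\dot v_j^{\,2}\le2(1-\dot p_1)$. Finally, $|v_j|\le CR\eta$. ■

Fix an integer $r\ge1$ and put $R=20r$. Let $G$ be the set of times $x$ for which $p(x)$ is $R$-regular. By (15),
$$|\Omega\setminus G|+\big|\{z\in\mathcal D:z\text{ is not }2R\text{-regular}\}\big|+\int_G\delta_R(p(x))^2dx\le Cr^C\Delta. \tag{17}$$
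Choose the charts at the times $x\in G$ measurably, and define
$$W_j(x,\rho)=\int_{-\rho}^{\rho}\big(v_j(t)-v_{-j}(t)\big)\,dt .$$

**Lemma A.2 (Cancellation of spacing errors)** *For integers $0\le j\le r$ and real $0\le\rho\le r$,*
$$\Big|\int_GW_j(x,\rho)\,dx\Big|\le Cr^C\Delta .$$

*Proof:* Almost every point of the plane has a unique nearest track point. For $x\in G$, let $\mathcal V(x)$ be the set of $y\in B(p(x),4r)$ whose nearest track point lies on one of the arcs $-j,\dots,j$ of the chart at $x$.

Let $H(s,y)$ be the indicator of the condition $(y-p(s))\cdot(p(s+1)-p(s-1))>0$. Put
$$\Xi(x,y)=1_{\mathcal V(x)}(y)\,\big(H(x-\rho,y)-H(x+\rho,y)\big).$$
We integrate $\Xi$ in both orders.

*Integration in $y$.* Work in the chart at $x$. The two half-planes have boundaries
$$y_1=\pm\rho+\theta_\pm y_2+O(\delta^2),\qquad\theta_\pm=O(\delta).$$
Inside $B(0,4r)$, the set $\mathcal V(x)$ agrees with the strip $|y_2|<j+1/2$ except within $O(\delta)$ of its edges.

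Replacing the two boundaries by $y_1=\pm\rho$ changes the integral by $O(r\delta^2)$. Indeed, the tilts integrate to zero over the symmetric strip, and the affected parts of the edge zones have area $O(r\delta^2)$.

Let $N_i(t)=\sup_{s\ne t}|v_i(s)-v_i(t)|/|s-t|$. The Hardy–Littlewood maximal inequality gives $\int N_i^2\le C\delta^2$. Arc $i$ is within Hausdorff distance $\delta^2$ of the graph of $i+v_i$. That graph lies in the double cone of slope $N_i(t)$ with vertex $(t,i+v_i(t))$. Thus, for $|y_2-i|\le1$,
$$\operatorname{dist}\big((t,y_2),\text{arc }i\big)=|y_2-i-v_i(t)|+O\big(\delta^2+N_i(t)^2\big).$$

So the vertical section of $\mathcal V(x)$ at $t\in[-\rho,\rho]$ has length
$$2j+1+\tfrac12\big(v_j+v_{j+1}-v_{-j}-v_{-j-1}\big)(t),$$
up to an error whose integral is $O(r\delta^2)$. Hence
$$\int\Xi(x,y)\,dy=2\rho(2j+1)+\tfrac12(W_j+W_{j+1})(x,\rho)+O(r\delta^2). \tag{18}$$

*Integration in $x$.* Let $y$ be $2R$-regular, with a unique nearest track point lying on arc $i_0$ of its $2R$-chart. Every time $x$ with $\|p(x)-y\|<4r$ belongs to $G$ and lies on some arc $i$ of this chart.

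The arcs of the chart at $x$ are subarcs of the larger chart. The first axes of the two charts are nearly parallel, since both follow the arc through $x$. Comparing heights, the arcs $-j,\dots,j$ of the small chart lie on the arcs $i-j,\dots,i+j$ of the large one. Thus $y\in\mathcal V(x)$ exactly when $|i-i_0|\le j$.

Follow one of these $2j+1$ arcs in its direction of motion. Then $H(s,y)=1$ until the abscissa of $p(s)$ is within $1/2$ of that of $y$, and $H(s,y)=0$ once it has passed by $1/2$. So $H(x-\rho,y)-H(x+\rho,y)$ has integral $2\rho$ along the arc, and vanishes there unless $\|p(x)-y\|<4r$. Therefore
$$\int_G\Xi(x,y)\,dx=2\rho(2j+1). \tag{19}$$
For the other $y\in\mathcal D$, this integral is $O(r^2)$. It is zero for $y\notin\mathcal D$.

Now apply Fubini's theorem to (18) and (19), using (17) and $|\Omega|=|\mathcal D|$. The constant terms cancel up to $O(r^C\Delta)$, leaving
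$$\Big|\int_G(W_j+W_{j+1})\,dx\Big|\le Cr^C\Delta.$$
Since $W_0=0$, an alternating sum over $j$ proves the lemma. ■

*Proof of Proposition IV.3:* Call a radial function *normalized* if its profile is bounded by one, is 1-Lipschitz, and has second derivative bounded by one on $[1/2,\infty)$. A smooth partition of unity in the radius writes each of $K$ and $K_1$ as $\sum_{l\ge1}Ce^{-cl}f^{(l)}$, where $f^{(l)}$ is normalized and supported in $B(0,l)$.

Consider normalized $f_1,\dots,f_m$, supported in disks of integer radii $r_1,\dots,r_m\ge1$. Let $\Pi$ denote any bound of the form $C^m\prod_ir_i^C$. It suffices to prove
$$\int f_1(y_1-y_2)\cdots f_m(y_m-y_1)\,d\mu'^{\otimes m}=|\mathcal D|\,(f_1\star\dots\star f_m)(0)+O(\Pi\Delta), \tag{20}$$
because summing over the partition then gives $C^m\Delta$.

Put $r=\sum_ir_i\le m\prod_ir_i$, and define $R$ and $G$ as above. Let $\mathcal T(x)$ be the integral in (20) over $y_2,\dots,y_m$, with $y_1=p(x)$. Since $|\mathcal T|\le\Pi$, the times outside $G$ contribute $O(\Pi\Delta)$ by (17).

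For $x\in G$, all contributing points lie in $B(p(x),r)$. Parametrize them by $q=(t,j)\in\mathbb L$ through the chart, and write $p[q]$ for the position and $v(q)=v_j(t)$. In these parameters, $\mu'$ is exactly arclength on $\mathbb L$.

Set $f^\sharp(t,j)=\partial_2f(t,j)$ for $j\ne0$, and $f^\sharp(t,0)=0$. Then
$$f_i(p[q]-p[q'])=f_i(q-q')+f_i^\sharp(q-q')\big(v(q)-v(q')\big)+O(\delta^2).$$
On different arcs, this is Taylor's formula. On a single arc, it follows from the Lipschitz bound and
$$|t-t'|-2\delta^2\le\|p[q]-p[q']\|\le|t-t'|.$$
All terms vanish when $\|q-q'\|>r_i+1$.

Multiply these expansions and use $v(0)=0$. This gives
$$\mathcal T(x)=(f_1\star\dots\star f_m)(0)+\int_{\mathbb L}\Psi(q)v(q)\,dq+O(\Pi\delta^2).$$
Here $\Psi$ does not depend on $x$. It is a sum of at most $2m$ terms
$$\pm(f_1\star\dots\star f_{l-1})(-q)\,(f_l\star\dots\star f_m)(q),\qquad2\le l\le m,$$
in each of which exactly one factor $f_i$ is replaced by $f_i^\sharp$.

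Consequently $\Psi(t,j)$ is even in $t$, odd in $j$, and $\Pi$-Lipschitz in $t$. It vanishes for $\|q\|\ge r$. It follows that
$$\int_{\mathbb L}\Psi v=-\sum_{j=1}^r\int_0^r\partial_t\Psi(\rho,j)\,W_j(x,\rho)\,d\rho .$$
By Lemma A.2, the integral of this expression over $G$ is $O(\Pi\Delta)$. By (17), so are the integrated quadratic error and the error made in replacing $|G|$ by $|\mathcal D|$. This proves (20). ■
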